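\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Wg}{Wg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\xtyp}{\xi_{\mathrm{typ}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}

\begin{document}

\title{Average and Typical Correlation Lengths of Haar-Random Sequentially Generated States in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sequential circuits of independent Haar-random gates generate random matrix product states in one spatial dimension and random isometric tensor network states in higher dimensions. We study the correlations between two fixed finite subsystems that are moved apart along a lattice direction, for every spatial dimension and all physical and bond dimensions $d,D\ge2$. We prove that the average von Neumann mutual information at distance $r$ is asymptotic to $Ke^{-r/\xi}$, with $K>0$ and an explicit length $\xi$. Haag, Baccari, and Styliaris derived this decay in one dimension from a replica limit and a spectral conjecture. Our proof needs neither, and we also prove their conjecture. We then show that $\xi$ is not the typical correlation length. Almost surely, the mutual information decays with a strictly shorter length, which does not depend on the subsystems and which we compute exactly for $D=2$. Its logarithm obeys a central limit theorem. Finally, for mean-square correlation functions and the Hilbert-Schmidt measure of correlation, we obtain bounds that are uniform in the size and position of the subsystems.
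\end{abstract}

\maketitle

\section{INTRODUCTION}

Ensembles of random states make it possible to ask which properties of a many-body system are generic. For systems with local interactions, the natural ensembles consist of tensor network states~\cite{Cirac2021}. Matrix product states (MPS) and isometric tensor network states (isoTNS)~\cite{Zaletel2020} are especially convenient, because they are prepared by sequential circuits~\cite{Schoen2005,Wei2022} whose gates can be drawn from the Haar measure~\cite{Garnerone2010}.

Exponential decay of correlations is known for several ensembles. Lancien and P\'erez-Garc\'ia proved it for translation-invariant Gaussian tensors of large dimension~\cite{Lancien2022}. Movassagh and Schenker proved it for ergodic sequences of MPS tensors whose transfer maps are eventually strictly positive~\cite{Movassagh2021,Movassagh2022}. Pathirana and Werner gave high-probability bounds for stationary sequences~\cite{PathiranaWerner}, and Pathirana bounded correlations by the Lyapunov exponent of a trace-norm contraction coefficient~\cite{Pathirana2026}. These results bound correlations from above.

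Exact correlation lengths were obtained by Haag, Baccari, and Styliaris~\cite{HBS}, whose work is our starting point. For Haar-random MPS and two-dimensional isoTNS, they computed the lengths $\xi_{\mathrm{1D}}$ and $\xi_{\mathrm{2D}}$ that govern the average of a Hilbert-Schmidt measure of correlation. They found the same lengths for the R\'enyi-2 mutual information after exchanging the average with the logarithm, an approximation also used in Ref.~\cite{Loio2024}. For the von Neumann mutual information, their derivation is restricted to one dimension, and it relies on a replica limit and on a conjecture about the spectra of replica transfer matrices. They left a rigorous proof and the extension to isoTNS open. The same transfer matrices appear in the study of random channels by Duschenes \emph{et al.}~\cite{Duschenes2025}, who describe their block structure and their behavior in large dimension.

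Here we settle both open questions, and the conjecture, in every spatial dimension. We also determine the typical behavior of the mutual information between fixed subsystems. Reference~\cite{HBS} shows that correlations are unlikely to decay more slowly than their average, and concludes that the average is typical. We prove that they almost surely decay strictly faster. A gap of this kind is familiar from disordered spin chains~\cite{Derrida1981}, where it has also been computed with tensor network methods~\cite{Vervoort2025}.

Our proofs regard the state as a product of random channels acting on the bonds, as in Refs.~\cite{Movassagh2021,Malz2024}, and expand the entropy directly in this product. The obstacle is that reduced states can have arbitrarily small eigenvalues. We overcome it by measuring perturbations in the operator order, which channels preserve.

Section~\ref{sec:prelim} introduces the ensembles and our notation, and Sec.~\ref{sec:summary} summarizes the results. Sections~\ref{sec:average} and \ref{sec:typical} treat average and typical correlations, and Sec.~\ref{sec:conclusion} lists open problems. The technical proofs are in the Appendices.

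\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Tensor network states}

Fix a spatial dimension $s\ge1$, a physical dimension $d\ge2$, and a bond dimension $D\ge2$, and put $q=dD^s$. Each site $v\in\mathbb N_0^s$ carries an independent Haar-random unitary $U_v\in U(q)$ acting on one qudit and $s$ bonds. The qudit enters in the state $\ket0$. The $i$th bond input is the $i$th bond output of the site $v-e_i$, or $\ket0$ if $v_i=0$. We apply the unitaries of a finite box in lexicographic order and keep the bonds that leave the box as boundary spins. The marginal on a finite set of qudits does not depend on the box containing it. For $s=1$ and $s=2$, these are the ensembles of Ref.~\cite{HBS}.

Write $v=(x,y)$ with $y\in\mathbb N_0^{s-1}$. The sites with a given $x$ form a \emph{slice}, and those with $y=0$ form the \emph{axis}. Bonds in the direction $e_1$ are \emph{longitudinal}, and the others are \emph{transverse}. Subsystems $A$ and $B$ are finite nonempty sets of qudits of any shape. They are \emph{at distance $r$} if $A$ precedes $B$ and exactly $r$ slices lie between them. By \emph{fixed subsystems} we mean that $r$ is varied by translating $B$ along $e_1$.

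\subsection{Quantifying correlations}

For $\alpha>0$, let $S_\alpha(\varrho)=(1-\alpha)^{-1}\log\tr\varrho^\alpha$, where $S_1$ is the von Neumann entropy. We consider
\begin{align}
I_\alpha&=S_\alpha(\varrho_A)+S_\alpha(\varrho_B)-S_\alpha(\varrho_{AB}),& I&=I_1,\\
N&=\|\varrho_{AB}-\varrho_A\otimes\varrho_B\|_2^2,& T&=\tfrac12\|\varrho_{AB}-\varrho_A\otimes\varrho_B\|_1,
\end{align}
and the connected correlation function $\Cov(O_A,O_B)=\langle O_AO_B\rangle-\langle O_A\rangle\langle O_B\rangle$. Monotonicity of Schatten norms and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
N\le4T^2\le2I.
\end{equation}

\subsection{Bond channels}

Choose a box $H\subset\mathbb N_0^{s-1}$ that contains $0$ and the transverse coordinates of $A$ and $B$. Sites with $y\notin H$ do not affect $\varrho_{AB}$. Let $\mathcal H=(\mathbb C^D)^{\otimes H}$ be the space of the longitudinal bonds, and let $n=\dim\mathcal H$. Tracing out the qudits of a slice and the transverse bonds that leave $H$ defines a random channel $\Phi$ on $\mathcal H$. Its law is invariant under composition on either side with $\Ad_u=u(\cdot)u^\dagger$, where $u$ is a product of single-bond unitaries. We write $\int du$ for the Haar average over such $u$.

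Numbering the slices between $A$ and $B$ from $1$ to $r$, we have
\begin{equation}\label{eq:state}
\varrho_{AB}=(\mathrm{id}_A\otimes\mathcal B\Lambda_r)(\omega),\qquad\Lambda_r=\Phi_r\cdots\Phi_1 .
\end{equation}
Here $\omega$ is the joint state of $A$ and $\mathcal H$ after the last slice of $A$, and $\mathcal B$ is the channel from $\mathcal H$ to $B$. The objects $\omega,\Phi_1,\dots,\Phi_r,\mathcal B$ are independent. Our proofs allow the longitudinal bonds at $x=0$ to enter in any random state that is independent of the unitaries. This covers the limit of infinitely many slices before $A$, which is taken in Ref.~\cite{HBS}.

Let $W$ be the real space of traceless Hermitian operators on $\mathcal H$, and let $\Pi X=X-\tr(X)\one/n$. We define $M_x=\Pi\Phi_x^*|_W$ and $M_{i,j}=M_i\cdots M_j$, with empty products equal to the identity. Thus $M_{1,r}$ is the transpose of $\Lambda_r|_W$. The subspace $W_0\subseteq W$ of operators supported on the axis bond is invariant, so
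\begin{equation}\label{eq:blocks}
M_x=\begin{pmatrix}R_x&*\\0&R'_x\end{pmatrix}\qquad\text{on }W_0\oplus W_0^\perp .
\end{equation}
We define $R_{i,j}$ and $R'_{i,j}$ like $M_{i,j}$. If $O\in W_0$ is viewed as a $D\times D$ matrix, then $RO$ is the traceless part of $V^\dagger(O\otimes\one_{q/D})V$, where $V:\mathbb C^D\to\mathbb C^q$ is a Haar-random isometry.

The letters $c$ and $C$ denote positive constants that do not depend on $r$ or on the realization.

\subsection{Twofold twirl}

Let $F$ be the swap of two replicas. For an operator $X$ on $(\mathbb C^q)^{\otimes2}$, the Weingarten formula~\cite{Collins2006} reads
\begin{equation}\label{eq:twirl}
\E\,(U^\dagger)^{\otimes2}XU^{\otimes2}=\frac{\tr X-\tr(XF)/q}{q^2-1}\,\one+\frac{\tr(XF)-\tr(X)/q}{q^2-1}\,F .
\end{equation}
If $X$ swaps only a tensor factor of dimension $m$, the right-hand side is $a(m)\one+b(m)F$, where
\begin{equation}\label{eq:ab}
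a(m)=\frac{q^2/m-m}{q^2-1},\qquad b(m)=\frac{q(m-1/m)}{q^2-1},\qquad a(m)+b(m)=\frac{m+q/m}{q+1}.
\end{equation}
These weights are nonnegative, their sum is at most $1$, and $(a(1),b(1))=(1,0)$. Moreover,
\begin{equation}\label{eq:theta}
a(m)+b(m)\le\theta:=\frac{q+4}{2q+2}\in(\tfrac12,1)\qquad\text{if }2\le m\le q/2 .
\end{equation}
We also put $\tau=\theta[1+a(D)]$. For $s\ge2$ we have $\theta\le2/3$ and $a(D)<1/2$, and hence $\tau<1$.

\section{SUMMARY OF RESULTS}\label{sec:summary}

We distinguish two notions of correlation length.

\begin{definition}
Consider fixed subsystems. A measure of correlation $\mathcal C$ has \emph{average correlation length} $\xi$ if $\E\,\mathcal C=Ke^{-r/\xi}+O(e^{-r/\chi})$ with $K\ne0$ and $0<\chi<\xi$. A nonnegative measure has \emph{typical correlation length} $\xtyp$ if $r^{-1}\log\mathcal C\to-1/\xtyp$ almost surely.
\end{definition}

The first notion is that of Ref.~\cite{HBS}, with the added requirement $K\neq0$.

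\subsection{Results on average correlations}

Define
\begin{equation}\label{eq:xi}
\mu=b(D)=\frac{dD^{s-1}(D^2-1)}{d^2D^{2s}-1},\qquad\xi=-\frac1{\log\mu}.
\end{equation}
For $s=1$ and $s=2$, these are the lengths $\xi_{\mathrm{1D}}$ and $\xi_{\mathrm{2D}}$ of Ref.~\cite{HBS}. We prove that $\mu$ is the subleading eigenvalue of the $k$-replica transfer matrix for every $k\ge2$, with degeneracy $\binom k2$ (Result~\ref{res:spectrum}). For $s=1$, this is Conjecture~1 of Ref.~\cite{HBS}.

For all fixed subsystems, $I$ and $N$ have average correlation length $\xi$ (Result~\ref{res:average}). The same expansion holds for $\E I_\alpha$ for every real $\alpha>0$. Its leading coefficient can vanish only on a discrete set of values of $\alpha$, which we do not determine.

We also show that $\E N\le4e^{-r/\xi}$ for subsystems of any size and position (Result~\ref{res:uniform}). The corresponding bound in Ref.~\cite{HBS} carries a factor that is exponential in the area between the subsystems and the axis.

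\subsection{Results on typical correlations}

For all fixed subsystems, $I$, $N$, and $T^2$ have a common typical correlation length, which depends only on $q$ and $D$ (Result~\ref{res:typical}). With $\psi$ the digamma function, it satisfies
\begin{equation}\label{eq:xityp}
\frac1\xi<\frac1\xtyp\le\psi(q-1)-\psi(1)+2\psi(q)-2\psi(q/D)-2-\log\binom{D+1}3=:-2\gamma_* .
\end{equation}
The second inequality is an equality for $D=2$. For $d=D=2$, this gives
\begin{center}
\begin{tabular}{c|c|c}
 & $\xi$ & $\xtyp$\\\hline
$s=1$ & $\ 1/\log(5/2)\approx1.091\ $ & $6/7\approx0.857$\\
$s=2$ & $\ 1/\log(21/4)\approx0.603\ $ & $\ 420/827\approx0.508$
\end{tabular}
\end{center}
The logarithm of $I$ has Gaussian fluctuations of order $\sqrt r$. We also identify the exponential rate of $\E T$, for which Ref.~\cite{HBS} gives the bound $O(\mu^{r/2})$. The true decay is strictly faster. For example, $\E T=(3/5)^{r+o(r)}$ for $s=1$ and $d=D=2$.

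\subsection{Further discussion}

The concentration inequalities of Ref.~\cite{HBS} are one-sided and are consistent with Eq.~\eqref{eq:xityp}. However, $I/\E I$ almost surely tends to zero exponentially fast, so the average is dominated by rare realizations.

For $s\ge2$, both lengths are those of an MPS with physical dimension $dD^{s-1}$, because the slowest decay occurs along the axis. The order of limits therefore matters. If the distance of $B$ from the axis is at least $r\log(\tau\mu)/\log\theta$, Result~\ref{res:uniform} gives the faster decay $\E N\le4(\tau\mu)^r$.

\section{AVERAGE CORRELATIONS}\label{sec:average}

\subsection{Transfer matrices}

The $k$-replica transfer operator is $\Sigma_k=\E(\Phi^*)^{\otimes k}$. For $s=1$, Ref.~\cite{HBS} uses the $k!\times k!$ matrix
\begin{equation}
(T_e)_{\pi\rho}=\sum_{\sigma\in S_k}\Wg(\sigma\pi^{-1},dD)\,d^{\#(\sigma)}D^{\#(\sigma\rho^{-1})},
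\end{equation}
where $\Wg$ is the Weingarten function and $\#$ counts cycles. Let $J$ send the basis vector $\pi$ to the permutation operator $P_\pi$, and let $(J'X)_\pi=\sum_\sigma\Wg(\sigma\pi^{-1},dD)d^{\#(\sigma)}\tr(XP_\sigma^{-1})$. Then $\Sigma_k=JJ'$ and $T_e=J'J$. The two operators thus have the same nonzero eigenvalues, with the same algebraic and geometric multiplicities. Applied site by site, this factorization also relates $\Sigma_k$ to the column transfer matrix of Ref.~\cite{HBS} for $s=2$.

Decompose the operators of each replica into a multiple of $\one$ and a traceless part. Since $\Phi^*(\one)=\one$, the operator $\Sigma_k$ is block triangular with respect to the number $j$ of traceless replicas. Its $j$th diagonal block is a direct sum of $\binom kj$ copies of $\E M^{\otimes j}$. In particular,
\begin{equation}\label{eq:charpoly}
\det(z-\Sigma_k)=\prod_{j=0}^k\det\bigl(z-\E M^{\otimes j}\bigr)^{\binom kj},
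\end{equation}
and $\E M=0$ by unitary invariance.

For $S\subseteq H$, let $F_S$ swap the two replicas of the bonds in $S$. The $F_S$ are linearly independent, and their span contains the range of $\Sigma_2$. We write $\Sigma_2(F_S)=\sum_{S'}\mathcal T(S',S)F_{S'}$.

\begin{proposition}\label{prop:transfer}
The matrix $\mathcal T$ has nonnegative entries. The numbers $1$ and $\mu$ are simple eigenvalues, and all other eigenvalues have modulus at most $\theta\mu$. For every $S$ and $r$,
\begin{equation}
\sum_{S'\ne\emptyset}\mathcal T^r(S',S)\le2\mu^r,\qquad\text{and, if }s\ge2,\qquad\sum_{S'\ne\emptyset,\{0\}}\mathcal T^r(S',S)\le(\tau\mu)^r .
\end{equation}
\end{proposition}

Together with Eq.~\eqref{eq:charpoly}, this yields a rank-one projection $P$ such that
\begin{equation}\label{eq:expansion}
(\E M^{\otimes2})^r=\mu^rP+O(\lambda^r)\qquad\text{for every }\lambda>\theta\mu .
\end{equation}

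\begin{proposition}\label{prop:norm}
(a) We have $\E\|RO\|_2^2=\mu\|O\|_2^2$ for $O\in W_0$, and $\E\|R'_{1,r}\|^2=O(\lambda^r)$ for every $\lambda>\theta\mu$.

(b) For all $O\in W$ and all linear functionals $\ell$ on $W$, we have $\E\,\ell(MO)^2\ge c\|O\|_2^2\,\|\ell|_{W_0}\|^2$.

(c) There is a Euclidean norm $|\cdot|$ on $W$ such that $\E|MO|^2=\mu|O|^2$ for all $O\in W$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:transfer}.

\subsection{Estimating the decay of correlations}

We use two measures of how much a channel $\Lambda$ on $\mathcal H$ remembers of its input:
\begin{align}
\kappa(\Lambda)&=\max\{\|\Lambda(X)\|_1:X\in W,\ \|X\|_1=1\},\\
\epsilon(\Lambda)&=\min\{t\ge0:\pm\Lambda(X)\le t\|X\|_\infty\Lambda(\one)\text{ for all }X\in W\}.
\end{align}
The first is the usual trace-norm contraction coefficient (see Ref.~\cite{Pathirana2026} for its use in this context). It is submultiplicative, and $\kappa(\Lambda_r)$ is comparable to $\|M_{1,r}\|$. The second is the quantity that controls entropies. Both are at most $1$. The definitions give, for every channel $\Psi$,
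\begin{equation}\label{eq:eps}
\epsilon(\Psi\Lambda)\le\epsilon(\Lambda),\qquad\kappa(\Lambda)\le n\epsilon(\Lambda),\qquad\epsilon(\Lambda)\le\kappa(\Lambda)/\eta\quad\text{if }\Lambda(\one/n)\ge\eta\one>0 .
\end{equation}

\begin{proposition}\label{prop:moments}
(a) There is an $r_0$ such that the Choi matrix of $\Lambda_{r_0}$ is almost surely invertible.

(b) For $p,\lambda>0$, the bound $\E\kappa(\Lambda_r)^p=O(\lambda^r)$ implies $\E\epsilon(\Lambda_r)^p=O(\lambda^r)$.

(c) There is a $\nu\in(\theta\mu,\mu)$ such that $\E\epsilon(\Lambda_r)^2=O(\mu^r)$ and $\E\epsilon(\Lambda_r)^3=O(\nu^r)$.
\end{proposition}

Lower bounds will come from the next statement.

\begin{proposition}\label{prop:lower}
For fixed subsystems, there are a constant $\beta>0$ and an almost surely positive function $\zeta$ of $\omega$ such that, for all $r\ge3$ and $t>0$,
\begin{equation}
\Pr\bigl\{\sqrt N<t\zeta\|R_{2,r-1}\|\ \big|\ \omega,\Phi_2,\dots,\Phi_{r-1}\bigr\}\le Ct^\beta .
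\end{equation}
In particular, $\E N^{p/2}\ge c\,\E\|R_{1,r-2}\|^p$ for each $p>0$.
\end{proposition}

The proofs are in Appendix~\ref{app:moments}. The third moment in Proposition~\ref{prop:moments} already determines the top of the spectrum for all numbers of replicas.

\begin{result}\label{res:spectrum}
Let $s\ge1$ and $d,D\ge2$, and fix the box $H$. There is a $\nu<\mu$ such that the following holds for every $k\ge2$. The eigenvalue $1$ of $\Sigma_k$ is simple, the eigenvalue $\mu$ has algebraic and geometric multiplicity $\binom k2$, and all other eigenvalues have modulus at most $\nu$. In particular, Conjecture~1 of Ref.~\cite{HBS} holds.
\end{result}

\begin{proof}
In Eq.~\eqref{eq:charpoly}, the block $j=0$ contributes the eigenvalue $1$, and the block $j=1$ vanishes. By Proposition~\ref{prop:transfer}, each of the $\binom k2$ direct summands of the block $j=2$ has the simple eigenvalue $\mu$, and its other eigenvalues have modulus at most $\theta\mu<\nu$. For $j\ge3$, we use $\kappa\le1$ and $\kappa\le n\epsilon$ to obtain
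\begin{equation}
\|(\E M^{\otimes j})^r\|\le\E\|M_{1,r}\|^j\le C_j\,\E\kappa(\Lambda_r)^3=O(\nu^r).
\end{equation}
These blocks therefore have spectral radius at most $\nu$. Since $\mu$ occurs only in the block $j=2$, where it is semisimple, it is a semisimple eigenvalue of $\Sigma_k$.
\end{proof}

\subsection{Correlation functions and 2-norm}

The column sums in Proposition~\ref{prop:transfer} do not depend on $H$. This gives bounds with absolute constants. Second-moment estimates that are independent of the width are also known for noisy random circuits~\cite{Mele2024}. Here the rate $\mu$ is optimal for $N$, by Result~\ref{res:average} below.

\begin{result}\label{res:uniform}
Let $s\ge1$ and $d,D\ge2$. Let $A$ and $B$ be any subsystems at distance $r$, and let $O_A$ and $O_B$ be deterministic Hermitian operators on them of norm at most $1$. Then
\begin{equation}
\E N\le4\mu^r,\qquad\E\Cov(O_A,O_B)^2\le\mu^r .
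\end{equation}
If $s\ge2$ and $\|y\|_1\ge h$ for all $(x,y)\in B$, both bounds also hold with $\mu^r$ replaced by $\frac12[(\tau\mu)^r+\theta^h]$.
\end{result}

\begin{proof}
\step1 For $B'\subseteq B$, write $\E[(\mathcal B\Lambda_r)^*]^{\otimes2}(F_{B'})=\sum_Sw_SF_S$, and put $w=\sum_{S\ne\emptyset}w_S$. We compute the $w_S$ by applying Eq.~\eqref{eq:ab} to the sites in reverse order. Each site becomes unswapped or swapped, with weight $a(m)$ or $b(m)$. The total weight after the slices of $B$ is at most $1$, so $w\le2\mu^r$ by Proposition~\ref{prop:transfer}.

Let $s\ge2$. A swapped site outside $B$ must have a swapped successor, because $b(1)=0$. Every configuration that contributes to $w_{\{0\}}$ thus contains a directed path of swapped sites from the axis to $B$. At least $h$ sites of this path lie outside $B$, and they have $D\le m\le D^s\le q/2$. Write each weight as $a(m)+b(m)$ times a probability. Equation~\eqref{eq:theta} then gives $w_{\{0\}}\le\theta^h$, and hence $w\le(\tau\mu)^r+\theta^h$.

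\step2 For $B'=B$, Eq.~\eqref{eq:state} gives $\E N=\sum_Sw_S\,\E\|\omega_{AS}-\omega_A\otimes\omega_S\|_2^2\le2w$.

\step3 Let $X=\tr_A[(O_A\otimes\one)(\omega-\omega_A\otimes\omega_{\mathcal H})]$, so that $\Cov(O_A,O_B)=\tr[O_B\mathcal B\Lambda_r(X)]$. This operator is traceless and Hermitian, and $\|X\|_1\le1$ by the Cauchy-Schwarz inequality for covariances. Its partial traces therefore satisfy $\|X_S\|_2^2\le1/2$, and $X_\emptyset=0$.

By invariance, we may twirl $O_B^{\otimes2}$ over single-qudit unitaries. The outcome is
\begin{equation}
\sum_{B''\subseteq B}p_{B''}\prod_{v\in B''}\frac{dF_v-\one}{d^2-1},\qquad p_{B''}\ge0,\qquad\sum_{B''}p_{B''}=d^{-|B|}\tr O_B^2\le1 .
\end{equation}
Since $d+1\le d^2-1$, this is a combination of the $F_{B'}$ whose coefficients have absolute sum at most $1$. Each $F_{B'}$ contributes $\sum_Sw_S\E\|X_S\|_2^2\in[0,w/2]$, and Step~1 completes the proof.
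\end{proof}

\subsection{Von Neumann and R\'enyi mutual information}

For a state $\varrho$, let $\mathcal U_t(\varrho)$ be the open set of all operators $X$ on the support of $\varrho$ such that $|\bra v(X-\varrho)\ket v|<t\bra v\varrho\ket v$ for every nonzero $v$ in that support. On these sets, entropies can be expanded with bounds that do not depend on the smallest eigenvalue of $\varrho$.

\begin{lemma}\label{lem:holo}
Let $\mathcal C=N$ or $\mathcal C=I_\alpha$ with $\alpha>0$. There are $t\in(0,\frac12]$ and $C$ such that, for every product state $\varrho$ of $AB$, the function $\mathcal C$ extends from the states in $\mathcal U_t(\varrho)$ to a holomorphic function on $\mathcal U_t(\varrho)$ bounded by $C$. Moreover, $\mathcal C$ is bounded on states and vanishes on product states. All of this holds uniformly for $\alpha$ in a complex disc around any positive number, and the dependence on $\alpha$ is holomorphic.
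\end{lemma}

\begin{proof}
The function $N$ is a polynomial in $\varrho_{AB}$. For $I_\alpha$, the partial traces of $X\in\mathcal U_t(\varrho)$ lie in $\mathcal U_t(\varrho_A)$ and $\mathcal U_t(\varrho_B)$. It thus suffices to extend a single entropy around an arbitrary state $\varrho$, in a dimension $m$. We use
\begin{equation}\label{eq:renyi}
S_\alpha(X)=\frac{\log\tr X^\alpha-\alpha\log\tr X}{1-\alpha}
\end{equation}
with principal branches. The eigenvalues $z$ of $X$ lie in its numerical range, so $0<|z|<2$ and $|\arg z|\le\arcsin t$. Also $|\tr X-1|<t$. If $\alpha\arcsin t\le\pi/3$, it follows that $\operatorname{Re}\tr X^\alpha\ge\frac12(2m)^{-\alpha}$.

The derivative $z^\alpha\log z$ is bounded for such $z$, locally uniformly in $\operatorname{Re}\alpha>0$. A positive lower bound on $\operatorname{Re}\tr X^\alpha$ therefore persists on a complex disc around $\alpha$ that is independent of $X$ and $\varrho$. On this disc, the numerator in Eq.~\eqref{eq:renyi} is bounded and jointly holomorphic. It vanishes at $\alpha=1$, so the quotient is bounded and holomorphic too. Taking $X=\varrho$ gives boundedness on states. Additivity on product states holds because both traces have positive real part.
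\end{proof}

\begin{result}\label{res:average}
Let $s\ge1$ and $d,D\ge2$, and consider fixed subsystems. For $\mathcal C=N$ and for $\mathcal C=I_\alpha$ with any real $\alpha>0$,
\begin{equation}
\E\,\mathcal C=K_{\mathcal C}\,\mu^r+O\bigl((\mu\nu)^{r/2}\bigr),
\end{equation}
where $\nu<\mu$ is as in Proposition~\ref{prop:moments}. The constants $K_I$ and $K_N$ are positive. The constant $K_{I_\alpha}$ is real analytic in $\alpha$, and it is nonzero outside a discrete subset of $(0,\infty)$.
\end{result}

\begin{proof}
\step1 We expand around a product state. Fix $\omega$ and $\mathcal B$, on which no constant below depends. For a channel $\Lambda$, define
\begin{equation}
G(\Lambda)=\int du\;\mathcal C\bigl[(\mathrm{id}\otimes\mathcal B\Lambda\Ad_u)(\omega)\bigr].
\end{equation}
By invariance, $\E\,\mathcal C=\E G(\Lambda_r)$. With an orthonormal basis $X_i$ of $W$, write $\omega=\omega_A\otimes\one/n+\sum_iA_i\otimes X_i$. Here $A_i=\tr_{\mathcal H}[(\one\otimes X_i)\omega]$ satisfies $\pm A_i\le\omega_A$. For two channels $\Psi$ and $\Gamma$, the state appearing in $G(\Psi\Gamma)$ is $\varrho_0+Y+Z_u$, where
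\begin{equation}
\varrho_0=\omega_A\otimes\mathcal B\Psi(\one/n),\quad
Y=\omega_A\otimes\mathcal B\Psi[\Gamma(\one/n)-\one/n],\quad
Z_u=\sum_iA_i\otimes\mathcal B\Psi\Gamma(uX_iu^\dagger).
\end{equation}
The inequalities $\pm X\le P$ and $\pm X'\le P'$ imply $\pm X\otimes X'\le P\otimes P'$. With $\epsilon=\epsilon(\Psi)$ and $\kappa=\kappa(\Gamma)$, we thus have
\begin{equation}\label{eq:order}
\pm Y\le C\epsilon\,\varrho_0,\qquad\pm Z_u\le C\epsilon\kappa\,\varrho_0 .
\end{equation}
By Lemma~\ref{lem:holo}, there is a constant $\delta>0$ such that $g(w,z)=\int du\,\mathcal C(\varrho_0+wY+zZ_u)$ is holomorphic and bounded by $C$ for $\epsilon|w|<\delta$ and $\epsilon\kappa|z|<\delta$.

For real $w$, the operator $\varrho_0+wY$ is a product state. Hence $g(w,0)$ vanishes identically. So does $\partial_zg(w,0)$, because $\int du\,Z_u=0$. Cauchy's estimates now give
\begin{equation}\label{eq:taylor}
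g(w,z)=\sum_{i\ge0,\,j\ge2}g_{ij}w^iz^j,\qquad|g_{ij}|\le C(\epsilon/\delta)^{i+j}\kappa^j .
\end{equation}
The coefficient $Q_\Psi(\Gamma):=g_{02}$ is half the Hessian of $\mathcal C$ at $\varrho_0$, evaluated on $Z_u$ and averaged over $u$. It is a quadratic form in $\Gamma|_W$. The bound on $Z_u$ in Eq.~\eqref{eq:order} holds for any linear map on $W$ in place of $\Gamma|_W$, so this quadratic form has norm at most $C\epsilon(\Psi)^2$.

\step2 We bound the remainder. First take $\Gamma=\mathrm{id}$. If $\epsilon(\Psi)\le\delta/2$, Eq.~\eqref{eq:taylor} gives $|G(\Psi)|\le C\epsilon(\Psi)^2$. Otherwise the same bound holds because $\mathcal C$ is bounded. For $\mathcal C=I$, the average over $u$ is unnecessary: the function $z\mapsto I(\varrho_0+zZ_{\one})$ is nonnegative for real $z$ and vanishes at $0$, so it has no linear term. We record this as
\begin{equation}\label{eq:pointwise}
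I\le C\epsilon(\Lambda_r)^2 .
\end{equation}
Next, we claim that for all channels $\Psi$ and $\Gamma$,
\begin{equation}\label{eq:remainder}
|G(\Psi\Gamma)-Q_\Psi(\Gamma)|\le C\epsilon(\Psi)^3\epsilon(\Gamma)^2 .
\end{equation}
If $\epsilon(\Psi)\le\delta/2$, this follows from Eq.~\eqref{eq:taylor} at $w=z=1$. If $\epsilon(\Psi)>\delta/2$, we bound the two terms separately. By Eq.~\eqref{eq:eps}, $|G(\Psi\Gamma)|\le C\epsilon(\Psi\Gamma)^2\le C\epsilon(\Gamma)^2$ and $|Q_\Psi(\Gamma)|\le C\epsilon(\Gamma)^2$.

\step3 We average. Let $\Psi$ be the product of the last $j$ channels in $\Lambda_r$, and let $\Gamma=\Lambda_{r-j}$. By independence, $\E Q_\Psi(\Gamma)=\bar Q_j[(\E M^{\otimes2})^{r-j}]$, where $\bar Q_j$ is a linear functional that does not depend on $r$. By Proposition~\ref{prop:moments}(c), $\bar Q_j$ has norm $O(\mu^j)$, and the right-hand side of Eq.~\eqref{eq:remainder} has mean $O(\nu^j\mu^{r-j})$. Equation~\eqref{eq:expansion} then yields
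\begin{equation}
\mu^{-r}\E\,\mathcal C=\mu^{-j}\bar Q_j[P]+O\bigl((\nu/\mu)^j+(\nu/\mu)^{r-j}\bigr).
\end{equation}
Apply this at distances $r$ and $r+1$ with the same $j=\lfloor r/2\rfloor$. Consecutive terms of the sequence $\mu^{-r}\E\,\mathcal C$ differ by $O((\nu/\mu)^{r/2})$, which proves the expansion.

\step4 Propositions~\ref{prop:lower} and \ref{prop:norm}(a) give $\E N\ge c\mu^r$. By Eq.~\eqref{eq:pinsker}, $2K_I\ge K_N>0$. By Lemma~\ref{lem:holo}, the holomorphic functions $\alpha\mapsto\mu^{-r}\E I_\alpha$ converge uniformly on a complex disc around each positive number. Thus $K_{I_\alpha}$ is analytic. Since it is nonzero at $\alpha=1$, its zeros are isolated.
\end{proof}

\section{TYPICAL CORRELATIONS}\label{sec:typical}

\subsection{Lyapunov exponent of the axis}

For $p>0$, define
\begin{equation}\label{eq:gamma}
\gamma=\lim_{r\to\infty}\frac1r\E\log\|R_{1,r}\|,\qquad L(p)=\lim_{r\to\infty}\frac1r\log\E\|R_{1,r}\|^p .
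\end{equation}
By subadditivity, both limits exist and are infima over $r$. They depend only on $q$ and $D$. By the Furstenberg-Kesten theorem~\cite{Furstenberg1960}, $r^{-1}\log\|R_{1,r}\|\to\gamma$ almost surely, and the same holds for the products in reverse order. For a bounded random variable $X\ge0$, the quantity $p^{-1}\log\E X^p$ decreases to $\E\log X$ as $p\to0$. Exchanging two infima therefore gives
\begin{equation}\label{eq:inf}
\gamma=\inf_{0<p<2}L(p)/p .
\end{equation}

\begin{proposition}\label{prop:lyapunov}
(a) We have $L(p)<\frac p2\log\mu$ for $0<p<2$. In particular, $2\gamma<\log\mu$.

(b) With $\gamma_*$ as in Eq.~\eqref{eq:xityp}, we have $\gamma\ge\gamma_*$. If $D=2$, then $\gamma=\gamma_*$ and, with $(x)_t=\Gamma(x+t)/\Gamma(x)$,
\begin{equation}\label{eq:Lp}
e^{L(p)}=\frac{(q/2)_{p/2}\,(3/2)_{p/2}}{((q+1)/2)_{p/2}\,(q-1)_{p/2}} .
\end{equation}

(c) If $s\ge2$, then $e^{2\gamma}>\theta\mu$.
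\end{proposition}

We prove this in Appendix~\ref{app:lyapunov}. Part~(c) says that a typical product along the axis decays more slowly than the root mean square of the off-axis block. This is why the typical length does not depend on the subsystems.

\subsection{Mutual information, 2-norm, and trace distance}

\begin{result}\label{res:typical}
Let $s\ge1$ and $d,D\ge2$, and consider fixed subsystems. Let $\mathcal C$ be any of $I$, $N$, and $T^2$.

(a) Almost surely, $r^{-1}\log\mathcal C\to2\gamma$. Thus $\xtyp=-1/(2\gamma)$ satisfies Eq.~\eqref{eq:xityp}.

(b) For $0<p<2$, we have $r^{-1}\log\E\,\mathcal C^{p/2}\to L(p)$. In particular, $\E T=e^{rL(1)+o(r)}$.

(c) The variables $(\log\mathcal C-2\gamma r)/\sqrt r$ converge in distribution to a centered Gaussian. Its variance is positive and depends only on $q$ and $D$.
\end{result}

The proof, given in Appendix~\ref{app:typical}, compares $\mathcal C$ with $\|R_{1,r}\|^2$. The lower bound comes from Proposition~\ref{prop:lower}. The upper bound comes from Eq.~\eqref{eq:pointwise} and Proposition~\ref{prop:lyapunov}(c).

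\section{CONCLUSION}\label{sec:conclusion}

For Haar-random sequentially generated states and fixed subsystems separated along a lattice direction, the von Neumann mutual information has average correlation length $\xi$ and a strictly shorter typical correlation length. Both are determined by the axis of the sequential generation, in every spatial dimension.

Three questions remain. For $D\ge3$, we have bounds on $\xtyp$ but no closed form. We have not excluded that $K_{I_\alpha}$ vanishes at isolated values $\alpha\ne1$. Finally, Result~\ref{res:uniform} shows that $\E N$ decays faster far from the axis, but the exact rate there, and its dependence on the direction, are not determined by our bounds.

\appendix

\section{PROOFS OF PROPOSITIONS~\ref{prop:transfer} AND \ref{prop:norm}}\label{app:transfer}

The first proof extends the argument by block triangularity and substochasticity that Ref.~\cite{HBS} gives for $s=2$.

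\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Apply Eq.~\eqref{eq:ab} to the sites of a slice in decreasing lexicographic order. The set $S'$ consists of the sites that become swapped. The longitudinal output of $y$ is swapped if $y\in S$, and its output towards $y+e_l$ is swapped if $y+e_l\in S'$. This shows that the entries are nonnegative and that $\emptyset$ is mapped to itself with weight $1$.

Let $S=\{y_1>\dots>y_j\}$, and put $a=a(D)$. Until the first site becomes swapped, the sites in $S$ have $m=D$ and the others have $m=1$. A nonempty $S'$ therefore has $\max S'=y_i$ for some $i$. In that case, $y_1,\dots,y_{i-1}$ contribute $a$ each, and $y_i$ contributes $\mu$. When we sum over the remaining sites, each of $y_{i+1},\dots,y_j$ contributes at most $\theta$ by Eq.~\eqref{eq:theta}, and every other site at most $1$. Hence
\begin{equation}\label{eq:column}
\sum_{S':\,\max S'=y_i}\mathcal T(S',S)\le\mu\,a^{i-1}\theta^{j-i}.
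\end{equation}
If $i=j$ and $y_j\ne0$, we gain one more factor $\theta$, because some site $y_j-e_l\in H$ has a swapped output.

Thus $\mathcal T$ is block triangular with respect to $\max S$. The blocks of $\emptyset$ and $\{0\}$ are the numbers $1$ and $\mu$. By the case $i=1$, all other diagonal blocks have column sums at most $\theta\mu$. This proves the spectral statement.

Put $\phi(\emptyset)=0$, $\phi(\{0\})=\theta$, and $\phi(S)=1$ otherwise. By Eq.~\eqref{eq:column},
\begin{equation}
\sum_{S'}\phi(S')\mathcal T(S',S)\le\mu u_j,\qquad u_j=\sum_{i=1}^{j-1}a^{i-1}\theta^{j-i}+a^{j-1}\theta .
\end{equation}
The last factor $\theta$ is the extra one if $y_j\ne0$, and it is $\phi(\{0\})$ if $y_j=0$. For $S=\{0\}$, the bound equals $\mu\phi(S)$.

Any other nonempty $S$ requires $s\ge2$, so that $\theta\le2/3<1-a^2$. We have $u_1=\theta$, $u_2=\tau$, and $u_{j+1}=\theta^j+au_j$. Since $\theta^2+a\tau\le\tau$, induction gives $u_j\le\tau$ for all $j$. In all cases, therefore, $\sum_{S'}\phi(S')\mathcal T(S',S)\le\mu\phi(S)$. Iterating and using $\theta>1/2$ proves the first bound. The second follows from $u_j\le\tau$, because $\emptyset$ and $\{0\}$ are mapped only to $\emptyset$ and $\{0\}$.
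\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Let $\tilde F=F-\one/D$ on a bond, and let $\tilde F_S=\prod_{y\in S}\tilde F_y$. Let $W_S$ be spanned by the products of traceless Hermitian operators on the bonds of $S$, so that $W=\bigoplus_{S\ne\emptyset}W_S$. The operator $\tilde F_S$ is a positive multiple of $\sum_iO_i\otimes O_i$, where the $O_i$ form an orthonormal basis of $W_S$. For nonzero $O\in W$, the twirl $\int du\,(uOu^\dagger)^{\otimes2}$ is a nonzero combination of the $\tilde F_S$, $S\neq\emptyset$, with nonnegative coefficients.

(a) By Eq.~\eqref{eq:ab}, $\tilde F_{\{0\}}$ is an eigenvector of $\E R^{\otimes2}$ with eigenvalue $\mu$. Twirling $O\otimes O$ gives the first claim. By Eq.~\eqref{eq:blocks}, $\E R^{\otimes2}$ and $\E R'^{\otimes2}$ are distinct diagonal blocks of $\E M^{\otimes2}$. Since $\mu$ is simple, $\E R'^{\otimes2}$ has spectral radius at most $\theta\mu$. The second claim follows because the mean squared Frobenius norm of $R'_{1,r}$ is a linear function of $(\E R'^{\otimes2})^r$.

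(b) Consider a site whose outputs carry $\tilde F$ or $\one$, with at least one $\tilde F$. By Eq.~\eqref{eq:twirl}, the twirl is a positive multiple of $F-\one/q$. After contraction with the inputs $\ket0$, this becomes $\prod(\tilde F+\one/D)-\one/q$, where the product runs over the remaining input bonds. Since $D^{-s}>1/q$, every pattern of $\tilde F$ and $\one$ on these bonds has a positive coefficient.

It follows that $\E(MO)^{\otimes2}=\sum_{S\ne\emptyset}w_S(O)\tilde F_S$ with $w_S(O)\ge0$. Starting from any nonempty $S$, we can pass one $\tilde F$ along transverse bonds to the axis, let it leave through the longitudinal bond there, and choose $\one$ everywhere else. Hence the quadratic form $w_{\{0\}}$ is positive definite. Applying $\ell\otimes\ell$ and dropping the other terms proves the claim.

(c) By Eq.~\eqref{eq:expansion}, the limit $|O|^2=\lim_r\mu^{-r}\E\|M_{1,r}O\|_2^2$ exists. It is a quadratic form, and it satisfies $\E|MO|^2=\mu|O|^2$. Apply (b) to $M_r$ and each coordinate functional of $M_{1,r-1}$. Together with (a), this gives $\E\|M_{1,r}O\|_2^2\ge c\mu^{r-1}\|O\|_2^2$, so the form is positive definite.
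\end{proof}

\section{PROOFS OF PROPOSITIONS~\ref{prop:moments} AND \ref{prop:lower}}\label{app:moments}

We need an elementary inequality of Remez type (compare Ref.~\cite{Carbery2001}).

\begin{lemma}\label{lem:small}
Let $f$ be a polynomial in the entries of finitely many independent Haar-random unitaries and their complex conjugates. Then $\Pr\{|f|<t\max|f|\}\le Ct^\beta$ for all $t>0$. The constants $C,\beta>0$ depend only on a bound for the degree and on the number and sizes of the unitaries. In particular, if $f$ is nonzero at one point, it is nonzero almost surely.
\end{lemma}

\begin{proof}
Let $(U_i^0)$ maximize $|f|$, and write $U_i=U_i^0v_iz_iv_i^\dagger$ with diagonal unitaries $z_i$. By the Weyl integration formula, we may take the $z_i$ independent of the $v_i$, with a bounded density on the torus. For fixed $v_i$, the function $f$ is a Laurent polynomial of bounded degree on the torus, and it attains the modulus $\max|f|$. One of its coefficients thus has modulus at least $c\max|f|$. After multiplying by a monomial and rescaling, it suffices to bound the Lebesgue measure of $\{|f|<t\}$ for a polynomial that has a coefficient of modulus at least $1$.

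In one variable, write $f=f_0\prod_{j=1}^k(z-x_j)$. Then $1\le2^k|f_0|\prod_j\max(1,|x_j|)$. The inequality $|f|<t$ forces $|z-x_j|<2t^{1/k}\max(1,|x_j|)$ for some $j$, which has measure $O(t^{1/k})$. In several variables, expand $f$ in the last one. By induction, one of the resulting coefficients has modulus at least $\sqrt t$ outside a set of measure $O(t^{\beta/2})$. On the complement of this set, apply the one-variable bound with $\sqrt t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
(a) This is a version of the generic injectivity of MPS~\cite{Cirac2021}. By Lemma~\ref{lem:small}, applied to the determinant of the Choi matrix, it suffices to give one realization whose Kraus operators span all operators on $\mathcal H$. Let every site act trivially on the transverse bonds, and on the longitudinal bond with two Kraus operators $K_0$ and $K_1$. The channel is then a tensor product, and it suffices to treat one bond.

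Let $\sqrt2K_1$ be the Fourier matrix. Let $\sqrt2K_0=\operatorname{diag}(z_1,\dots,z_D)$, with phases chosen so that the $m=D^2-D+1$ numbers $1$ and $z_k/z_l$, $k\neq l$, are distinct. The $(k,l)$ entry of $K_0^iK_1K_0^{m-1-i}$ is $(z_k/z_l)^i$ times a nonzero number independent of $i$. By the Vandermonde determinant, these words, for $0\le i<m$, have every matrix unit $E_{kl}$ with $k\ne l$ in their span. The span of the words of length $r_0=2m$ thus contains $E_{kl}K_0^m$ and $E_{kl}E_{lk}$, and hence all matrices.

If the Choi matrix of $\Lambda$ is at least $\eta\one$, then $X\mapsto\Lambda(X)-\eta\tr(X)\one$ is completely positive. We will use the consequences
\begin{equation}\label{eq:doeblin}
\Lambda(\varrho)\ge\eta\one\quad\text{for all states }\varrho,\qquad\kappa(\Lambda)\le1-n\eta .
\end{equation}

(b) Starting from slice $r$ and going backwards, form $J=\lfloor r/r_0\rfloor$ blocks of $r_0$ slices. Call a block good if its Choi matrix is at least $\eta\one$. By (a), we can choose $\eta>0$ so that a block is bad with probability $\pi\le\lambda^{r_0}/2$. If exactly $j$ bad blocks are met before the first good one, Eqs.~\eqref{eq:eps} and \eqref{eq:doeblin} give
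\begin{equation}
\epsilon(\Lambda_r)\le\epsilon(\Lambda_{r-jr_0})\le\kappa(\Lambda_{r-jr_0})/\eta\le\kappa(\Lambda_{r-(j+1)r_0})/\eta .
\end{equation}
The last quantity is independent of these $j+1$ blocks. If all blocks are bad, we use $\epsilon\le1$. Therefore
\begin{equation}
\E\epsilon(\Lambda_r)^p\le\pi^J+C\sum_{j<J}\pi^j\lambda^{r-(j+1)r_0}=O(\lambda^r).
\end{equation}

(c) By (b), it suffices to prove the bounds for $\kappa$. The second moment follows from Proposition~\ref{prop:norm}(c). For the third, note that $\kappa(\Lambda_{r_0})<1$ almost surely by Eq.~\eqref{eq:doeblin}. By compactness of the unit sphere,
\begin{equation}
g:=\max_{|O|=1}\E\bigl[|M_{1,r_0}O|^2\kappa(\Lambda_{r_0})\bigr]<\mu^{r_0}.
\end{equation}
Using submultiplicativity and averaging one block at a time, we get $\E[|M_{1,jr_0}O|^2\kappa(\Lambda_{jr_0})]\le g^j|O|^2$. Summing over a basis of $W$ gives $\E\kappa(\Lambda_{jr_0})^3\le Cg^j$. Since $\kappa(\Lambda_r)$ is nonincreasing in $r$, any $\nu$ strictly between $\max(\theta\mu,g^{1/r_0})$ and $\mu$ works.
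\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $O_A$ and $O_B$ be the projectors $\ket1\bra1$ on one chosen site of $A$ and one of $B$. Then $\sqrt N\ge c|f|$, where
\begin{equation}
f=\Cov(O_A,O_B)=\ell(M_{1,r}O),\qquad O=\Pi\mathcal B^*(O_B),\qquad\ell(X)=\tr[(O_A\otimes X)(\omega-\omega_A\otimes\omega_{\mathcal H})].
\end{equation}

Consider the following realization. In the slice of the chosen site, the axis site coherently measures a rank-one projector $E$ on its longitudinal bond. The outcome is carried along transverse bonds to the chosen site and written into its qudit. All other unitaries are the identity. For $B$, this gives $O=\Pi E\ne0$, so $\E\|O\|_2^2>0$. For $A$, choose $E$ with $0<\langle E\rangle<1$ in the incoming bond state. This gives $\ell(\Pi E)=\langle E\rangle-\langle E\rangle^2\ne0$. By Lemma~\ref{lem:small}, applied conditionally on the incoming state, $\zeta=\|\ell|_{W_0}\|$ is almost surely positive.

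Now condition on $\omega,\Phi_2,\dots,\Phi_{r-1}$, and let $\E'$ be the remaining average. Let the $O_i$ form an orthonormal basis of $W_0$. We apply Proposition~\ref{prop:norm}(b) first to $M_r$ and then to $M_1$:
\begin{equation}
\E'f^2\ge c\,\E\|O\|_2^2\sum_i\E'\ell(M_1R_{2,r-1}O_i)^2\ge c'\zeta^2\|R_{2,r-1}\|^2 .
\end{equation}
The function $f$ is a polynomial in the unitaries of slice $1$, slice $r$, and the slices of $B$. Their number and its degree are bounded independently of $r$, and $\max f^2\ge\E'f^2$. Lemma~\ref{lem:small} gives the probability bound. Fixing $t$ with $Ct^\beta\le1/2$ and using the independence of $\zeta$ and $R_{2,r-1}$ gives the moment bound.
\end{proof}

\section{PROOF OF PROPOSITION~\ref{prop:lyapunov}}\label{app:lyapunov}

\begin{proof}
Let $O$ be a traceless Hermitian $D\times D$ matrix with $\tr O^2=1$, and let $Z=RO$.

(a) The norm $\|Z\|_2$ is a continuous function of the unitary at the axis site. It equals $1$ at the identity and has mean square $\mu<1$, so it is not almost surely constant. Jensen's inequality is therefore strict, and compactness gives $\max_O\E\|RO\|_2^p<\mu^{p/2}$. Iterating and summing over a basis proves the bound on $L(p)$. The bound on $\gamma$ follows from Eq.~\eqref{eq:inf}.

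(b) The law of $Z$ is invariant under unitary conjugation. Let $g(Z)$ be the length of the vector $(2\operatorname{Re}Z_{12},2\operatorname{Im}Z_{12},Z_{11}-Z_{22})$, and let $\vartheta$ be its polar angle. The direction of this vector is uniform and independent of its length, so
\begin{equation}\label{eq:angle}
|Z_{12}|^2=\tfrac14g(Z)^2\sin^2\vartheta,\qquad\E\sin^2\vartheta=\tfrac23,\qquad\E\log\sin^2\vartheta=\log4-2 .
\end{equation}
Averaging over $u\in U(D)$, we have
\begin{equation}
\tr Z^2=(D^2-1)\int du\,|(uZu^\dagger)_{12}|^2=\frac{D^2-1}6\int du\,g(uZu^\dagger)^2 .
\end{equation}
By Jensen's inequality and Eq.~\eqref{eq:angle},
\begin{equation}\label{eq:jensen1}
\E\log\tr Z^2\ge\log\frac{D^2-1}6+\E\log g(Z)^2=\log\frac{D^2-1}6+2+\E\log|Z_{12}|^2 .
\end{equation}

Let $v_1$ and $v_2$ be the first two columns of the isometry $V$, so that $Z_{12}=\bra{v_1}O\otimes\one\ket{v_2}$. Let $o_1,\dots,o_D$ be the eigenvalues of $O$, and let $p_1,\dots,p_D$ be the weights of $v_1$ in the corresponding subspaces of dimension $q/D$. Given $v_1$, the vector $v_2$ is uniform on the unit sphere of $v_1^\perp$. The component of $(O\otimes\one)v_1$ in $v_1^\perp$ has squared norm $\sum_{i<j}(o_i-o_j)^2p_ip_j$. Hence
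\begin{equation}\label{eq:beta}
|Z_{12}|^2=x\sum_{i<j}(o_i-o_j)^2p_ip_j ,
\end{equation}
where $x\sim\mathrm{Beta}(1,q-2)$ is independent of $(p_i)\sim\mathrm{Dirichlet}(q/D,\dots,q/D)$. Since $\sum_{i<j}(o_i-o_j)^2=D$, concavity of the logarithm gives
\begin{equation}\label{eq:jensen2}
\E\log|Z_{12}|^2\ge\psi(1)-\psi(q-1)+\log D+2\psi(q/D)-2\psi(q).
\end{equation}
Together, Eqs.~\eqref{eq:jensen1} and \eqref{eq:jensen2} say that $\E\log\|RO\|_2\ge\gamma_*$ for every normalized $O$. Iteration gives $\gamma\ge\gamma_*$.

For $D=2$, both inequalities are equalities. Equations~\eqref{eq:angle} and \eqref{eq:beta} become $\|Z\|_2^2\sin^2\vartheta=4p_1p_2x$, with $\sin^2\vartheta\sim\mathrm{Beta}(1,\frac12)$ and $4p_1p_2\sim\mathrm{Beta}(\frac q2,\frac12)$. Taking moments shows that $\E\|Z\|_2^p$ is the right-hand side of Eq.~\eqref{eq:Lp}. All normalized $O$ are unitarily conjugate, so the law of $\|Z\|_2$ does not depend on $O$. Thus $\|R_r\cdots R_1O\|_2$ is a product of $r$ independent copies of $\|Z\|_2$. Applying this to a basis of $W_0$ gives Eq.~\eqref{eq:Lp} and, by the law of large numbers, $\gamma=\gamma_*$.

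(c) Put $k=q/D$ and $\Delta(x)=\log x-\psi(x)$. The definitions of $\gamma_*$ and $\mu$ give
\begin{equation}\label{eq:deficit}
2\gamma_*-\log\mu=c_0-2\Delta(k)+\Delta(q-1)+2\Delta(q)+\log(1+1/q),
\end{equation}
where $c_0=2+\psi(1)-\log6>-0.369$. We use the standard bounds $\frac1{2x}<\Delta(x)<\frac1{2x}+\frac1{12x^2}$.

If $D=2$, then $q=2k$ and $k\ge4$. The last three terms in Eq.~\eqref{eq:deficit} sum to more than $\frac5{2(q+1)}\ge\frac{10}{9k}$, while $2\Delta(k)<\frac{25}{24k}$. The right-hand side therefore exceeds $c_0>\log\frac23\ge\log\theta$.

If $D\ge3$, then $k\ge6$ and $q\ge18$. The right-hand side exceeds $c_0-\frac16-\frac1{216}>-0.541$, while $\log\theta\le\log\frac{11}{19}<-0.546$.
\end{proof}

\section{PROOF OF RESULT~\ref{res:typical}}\label{app:typical}

We use Theorem~1.1 of Ref.~\cite{Benoist2016}, which we state without proof.

\begin{lemma}\label{lem:clt}
Let $g_1,g_2,\dots$ be independent and identically distributed invertible real matrices with $\E[\log\max(\|g_1\|,\|g_1^{-1}\|)]^2<\infty$, and let $\gamma$ be their top Lyapunov exponent. Suppose that the semigroup generated by the support of their law is unbounded in the projective linear group and preserves no finite union of proper nonzero subspaces. Then $(\log\|g_r\cdots g_1\|-r\gamma)/\sqrt r$ converges in distribution to a centered Gaussian of positive variance.
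\end{lemma}

\begin{proof}[Proof of Result~\ref{res:typical}]
By Eqs.~\eqref{eq:pinsker} and \eqref{eq:pointwise}, we have $cN\le\mathcal C\le C\epsilon(\Lambda_r)^2$.

\step1 We prove (b). The matrices $M_x$ are uniformly bounded. Multiplying out the blocks in Eq.~\eqref{eq:blocks} gives
\begin{equation}\label{eq:sum}
\kappa(\Lambda_r)\le C\sum_{j=0}^r\|R_{1,j}\|\,\|R'_{j+2,r}\| .
\end{equation}
If $H=\{0\}$, there is no block $R'$, and the sum is replaced by $\|R_{1,r}\|$. Otherwise $s\ge2$, and by Proposition~\ref{prop:lyapunov}(c) we can choose $\lambda$ with $\theta\mu<\lambda<e^{2\gamma}$. For $0<p<2$, Proposition~\ref{prop:norm}(a) and Eq.~\eqref{eq:inf} give $\E\|R'_{1,j}\|^p\le C\lambda^{pj/2}\le Ce^{jL(p)}$. The two factors in each term of Eq.~\eqref{eq:sum} are independent, so $\E\kappa(\Lambda_r)^p\le e^{rL(p)+o(r)}$. By Proposition~\ref{prop:moments}(b),
\begin{equation}\label{eq:upper}
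\E\epsilon(\Lambda_r)^p\le e^{rL(p)+o(r)} .
\end{equation}
Proposition~\ref{prop:lower} supplies the matching lower bound on $\E\,\mathcal C^{p/2}$.

\step2 We prove (a). By Eq.~\eqref{eq:upper}, Markov's inequality, and the Borel-Cantelli lemma, $\limsup r^{-1}\log\mathcal C\le2L(p)/p$ almost surely. Equation~\eqref{eq:inf} turns this into the upper bound $2\gamma$. Conversely, apply Proposition~\ref{prop:lower} with $t=r^{-2/\beta}$. Almost surely, $\sqrt N\ge r^{-2/\beta}\zeta\|R_{2,r-1}\|$ for all large $r$. Since $\|R_{1,r}\|\le C\|R_{2,r-1}\|$, we obtain
\begin{equation}\label{eq:lowerpoly}
\mathcal C\ge r^{-C}\|R_{1,r}\|^2\qquad\text{for all large }r,\text{ almost surely}.
\end{equation}
This gives $\liminf r^{-1}\log\mathcal C\ge2\gamma$.

\step3 We check that Lemma~\ref{lem:clt} applies to the $R_x$. The determinant of $R$ is a polynomial in the unitary and equals $1$ at the identity. By Lemma~\ref{lem:small}, $R$ is almost surely invertible and $\log|\det R|$ has all moments. Since $R$ is bounded, the moment condition holds.

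The support contains all maps $\Ad_u$ with $u\in U(D)$. They form a connected group that acts irreducibly on $W_0$, so no finite union of proper nonzero subspaces is invariant. Finally, measuring a rank-one projector on the bond gives a nonzero singular $R$. It is a limit of invertible elements of the support, so the support is unbounded in the projective linear group. Hence $\log\|R_{1,r}\|$ obeys the central limit theorem.

\step4 We prove (c). By Eq.~\eqref{eq:lowerpoly} and Step~3, it suffices to show that $\epsilon(\Lambda_r)\le r^C\|R_{1,r}\|$ with probability tending to one. This follows from Eq.~\eqref{eq:sum} and three estimates, each of which holds with probability tending to one.

First, the Choi matrix of the last $r_0$ slices is at least $\one/r$, by Proposition~\ref{prop:moments}(a). Hence $\epsilon(\Lambda_r)\le r\kappa(\Lambda_r)$.

Second, $\|R_{1,j}\|\,\|R_{j+1,r}\|\le r^C\|R_{1,r}\|$ for all $j$. Indeed, for $0<j<r$, we can replace $R_{j+1,r}$ by $\Ad_uR_{j+1,r}$ with an independent Haar-random $u$ without changing the joint law. For Frobenius norms, Schur's lemma gives $\int du\,\|X\Ad_uY\|_F^2=\|X\|_F^2\|Y\|_F^2/(D^2-1)$. Apply Lemma~\ref{lem:small} to this polynomial in $u$, with $t=r^{-2/\beta}$, and take a union bound over $j$.

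Third, if $H\ne\{0\}$, then $\|R'_{j+2,r}\|\le r\|R_{j+1,r}\|$ for all $j$. To see this, number the slices backwards. The largest of the ratios $\|R'_{j+2,r}\|/\|R_{j+1,r}\|$ is then stochastically dominated by
\begin{equation}
\sup_{i\ge0}\frac{\|R'_{i-1}\cdots R'_1\|}{\|R_i\cdots R_1\|}.
\end{equation}
Almost surely, the denominator is nonzero and has exponential rate $\gamma$. By Proposition~\ref{prop:norm}(a) and the Borel-Cantelli lemma, the numerator has rate at most $\frac12\log\lambda<\gamma$. The supremum is therefore almost surely finite, which completes the proof.
\end{proof}

\end{document}
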